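# Minimax Dual Control of Positive Systems of Unknown Order: Gain Bounds Governed by the Number of Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider positive linear systems with $m$ inputs constrained by $|u|\le Ex$, whose matrices and order are unknown. Two bounds are given: no input multiplies the total state by more than $\rho$ in one step, and a controller that knew the plant could achieve $\ell_1$-gain $H$. With $\lambda=(\rho-1)H$, we show that the minimax $\ell_1$-gain over this class is
$$\tilde\Theta(m)\,H\,(1+\lambda)^{\tilde\Theta(m)}.$$
Here $\tilde\Theta$ hides powers of $\log(2mH\rho)$, and the lower bound requires $H\ge8\lceil\log_2(m+1)\rceil^2$. The order of the plant does not enter, even when the plant is unstable. The upper bound is attained by a deterministic controller that sets each input as a fraction of its limit and reads only noisy measurements of $Ex$ and of the total state. The lower bound holds even for randomized state feedback. The main tool is a regression, of dimension nearly linear in $m$, that remains valid along growing trajectories of plants of any order. The controller searches over $2^m$ sign vectors. For non-amplifying routing networks with exact measurements, we give a second controller whose gain and computational effort are both polynomial in $m$ and $H$.

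## 1 Introduction

A large network usually has far more states than actuators, and few of its states are measured. If its model is also unknown, the controller must learn while it regulates, which is the dual control problem of Feldbaum [1]. Whether this can be done at scale depends on whether the cost of learning grows with the number of states or only with the number of inputs.

The minimax formulation [2, 3] measures this cost by the worst-case disturbance gain. It has been extended to output feedback for finite model sets [4]. Explicit results are available for some continuous families, including single-input systems with known state matrix [5] and scalar systems under a peak criterion [6]. For fully unknown linear plants, the cost can be exponential in the dimension [7]. Chen, Ghai, Hazan and Megretski [8] nearly attain this rate for fully actuated plants with measured state, and name underactuation and partial observation as open directions. Black-box switching needs no plant model, but the guarantee in [9] is exponential in the number of non-stabilizing candidates. For the $2^m$ candidates that arise below, it is doubly exponential in $m$.

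Positive systems have additional structure. When the model is known, optimal control with linear cost reduces to linear programming [10]. Bencherki and Rantzer studied adaptive state feedback for such systems [11] and minimax adaptive control over finite model sets [12]. Bencherki, Meijer and Rantzer [13] then allowed randomized inputs and found the optimal gain for a scalar plant with unknown input sign. They proposed vector states, richer uncertainty, output feedback and scalable approximate controllers as the next problems. They also noted that their information state is infinite dimensional for infinite model sets. We address these questions for a class in which every matrix, and the order itself, is unknown.

### 1.1 Contributions

- *(C1).* We determine the minimax gain of the class up to logarithmic factors in its prefactor and exponent, provided $H\ge8\lceil\log_2(m+1)\rceil^2$ (Theorem 1).
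- *(C2).* We show that $O(m\log^2(2mH\rho))$ parameters describe every plant in the class well enough for control (Theorem 2). This yields a noise-tolerant output feedback controller whose gain and memory do not depend on the order (Theorem 3).
- *(C3).* For routing networks with exact measurements, we obtain an order-independent polynomial gain by linear programming (Theorem 4).
- *(C4).* We prove lower bounds for randomized state feedback, and show that measuring only the total state can cost a factor exponential in $m$ even without amplification (Theorem 5).

### 1.2 Organization

Section 2 recalls the known-model problem and the scalar case. Section 3 states the problem and the main result. Section 4 constructs the controllers, Section 5 gives the lower bounds, and Section 6 concludes. Lemmas and proofs are in Appendices A and B.

## 2 Preliminaries and previous work

### 2.1 Notation

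We write $\|\cdot\|$ for the $\ell_1$ norm and its induced matrix norm, $\mathbf 1$ for the vector of ones, and $e_i$ for the unit vectors. Absolute values and inequalities are entrywise. For $x\ge0$ we call $\|x\|=\mathbf 1^\top x$ the *mass*. Constants in $O(\cdot)$ are absolute, and $0^0=1$.

### 2.2 Optimal control with a known model

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad |u_t|\le Ex_t,\tag{2.1}$$
where $x_t\in\mathbb R^n_+$, $u_t\in\mathbb R^m$, $E\ge0$ and $A\ge|B|E$. The disturbance may have either sign but must keep the state nonnegative. Every admissible input is given by a *setting* $k_t\in[-1,1]^m$:
$$u_t=\operatorname{diag}(k_t)Ex_t,\qquad A_k:=A+B\operatorname{diag}(k)E\ge0 .$$

Without disturbances, the least expected sum of masses over $t$ steps is $p_t^\top x_0$, where $p_0=0$ and $p_{t+1}=\mathbf 1+A^\top p_t-E^\top|B^\top p_t|$; see [10]. Suppose some controller has $\ell_1$-gain at most $H$. Then $p_t$ increases to a limit $p\le H\mathbf 1$, which satisfies $p=\mathbf 1+A_k^\top p$ for some $k\in\{\pm1\}^m$. Hence
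$$\sum_{t\ge0}\mathbf 1^\top A_k^t\le H\mathbf 1^\top .\tag{2.2}$$
Conversely, (2.2) implies that the constant setting $k$ has gain at most $H$.

### 2.3 Motivation and challenges

**Example 1 (The scalar case needs no learning).** After rescaling the input, the plant of [13] is $x_{t+1}=a(1+\sigma k_t)x_t+w_t$ with unknown $\sigma=\pm1$. The optimal gain found there is $1/(1-a)$ for $a<1/2$, attained by $k_t=0$, and $1+2a$ for $a\ge1/2$. The second value is attained by $k_t=(-1)^t$, since the closed-loop factor then alternates between $0$ and $2a$. This is periodic compensation in the sense of [14].

Thus the scalar solution does not show how expensive learning is when it cannot be avoided. With many inputs, blind schedules are exponentially poor (Theorem 5(iii)). Learning then faces three difficulties. The plant has an unbounded number of parameters. Each experiment starts from an unknown state left by earlier ones. Finally, an experiment may destabilize the plant, so one cannot wait for a steady state.

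## 3 General framework and main result

### 3.1 Minimax dual control with unknown order

Fix integers $m,H\ge1$ and a number $\rho\ge1$. We choose the input units so that each row of $E$ has largest entry one. Let $\mathcal M(m,H,\rho)$ be the set of plants (2.1), of all orders $n$, satisfying two assumptions.

**Assumption 1.** $\|A_k\|\le\rho$ for every setting $k$.

**Assumption 2.** Some $k^\star\in\{\pm1\}^m$ satisfies (2.2). We write $F=A_{k^\star}$.

By Section 2.2, Assumption 2 says exactly that the known-model optimal gain is at most $H$. The controller measures
$$y_t=Ex_t+\nu_t,\qquad c_t=\mathbf 1^\top x_t+\nu^0_t$$
and then chooses $k_t$. When $\nu_t=0$, this is the same as choosing $u_t$. We take the readings to be nonnegative, since replacing a negative reading by zero only reduces its error. Put
$$d_t=\|w_t\|+\|\nu_t\|+|\nu^0_t| .$$

**Problem 1.** Find the infimum $\gamma_\star(m,H,\rho)$ of those $\gamma$ for which one causal, possibly randomized, controller achieves
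$$\mathbb E\sum_{t=0}^T\|x_t\|\le\gamma\Big(\|x_0\|+\mathbb E\sum_{t=0}^Td_t\Big)\tag{3.1}$$
for all plants in $\mathcal M(m,H,\rho)$, all $T$, all $x_0\ge0$, and all causal disturbances and measurement errors.

### 3.2 The minimax gain

Let $\lambda=(\rho-1)H$. This number compares the growth rate under a wrong setting with the decay rate under the right one.

**Theorem 1.** *There is an absolute constant $C$ such that, with $K=Cm\log^4(2mH\rho)$,*
$$\gamma_\star(m,H,\rho)\le KH(1+\lambda)^K .$$
*If $r=\lceil\log_2(m+1)\rceil$ and $H\ge8r^2$, then also*
$$\gamma_\star(m,H,\rho)\ge\frac{m+1}{6}\,H\,(1+\lambda)^{m/(64r^2)} .$$

*Proof.* See Appendix B.5. ∎

**Remark 1.** Let $H\ge8r^2$. The price of learning $\gamma_\star/H$ is nearly linear in $m$ when $\lambda\le1/K$, which includes all compartmental systems ($\rho=1$). It is superpolynomial as $m\to\infty$ if $\lambda m/\log^3m\to\infty$. Up to logarithms, the transition is therefore at $\rho-1=1/(mH)$. For fixed $\rho>1$ we obtain $\log\gamma_\star=\tilde\Theta(m)$.

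## 4 Order-independent dual control

### 4.1 A regression valid for every order

Set
$$L=\lceil2\log_2(mH\rho)\rceil+20,\quad\varepsilon=2^{-L},\quad\bar t=6LH,\quad D=2mL(L+1),\quad N=2LD .$$
We have $2^L\ge2^{10}mH\rho\,2^{L/2}\ge2^{10}mH\rho L^2$ and $D+1\le3mL^2$. Together with $2^L\ge(mH\rho)^2$, this gives
$$300\rho H(D+1)\varepsilon\le1,\qquad\bar t<2^L,\qquad2m<2^L,\qquad H\rho^2\le2^L.\tag{4.1}$$

Define the window
$$\omega(\tau)=\frac1H\Big(\frac{\tau}{2LH}\,e^{1-\tau/(2LH)}\Big)^L,\qquad\tau\ge0 .$$
For $0\le i<L$ and $0\le l\le L$, let
$$\psi_{i,l}(\tau)=\binom Ll\Big(\frac{2^i}\tau\Big)^l\Big(1-\frac{2^i}\tau\Big)^{L-l}\quad\text{if }2^i\le\tau<2^{i+1},$$
and let $\psi_{i,l}(\tau)=0$ otherwise. These functions are nonnegative and sum to one on $1\le\tau\le\bar t$.

Suppose a sign vector $k$ is held from some instant, which we call time $0$. For $1\le t\le\bar t$, define the filtered mass and a regressor $\phi_t\in\mathbb R^D$ by
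$$\bar c_t=\sum_{\tau=1}^t\omega(\tau)c_{t-\tau},\qquad\phi_t(j,\sigma,i,l)=1_{\{k_j=\sigma\}}\sum_{\tau=1}^t\omega(\tau)\psi_{i,l}(\tau)\,y_{j,t-\tau},$$
where $1\le j\le m$ and $\sigma=\pm1$. Let
$$\Theta_k=\{\theta\in\mathbb R^D:\ \theta(j,k_j,i,l)=0\text{ for all }j,i,l\}.$$
Every regressor recorded under $k$ is orthogonal to $\Theta_k$.

**Theorem 2.** *For each plant in $\mathcal M(m,H,\rho)$ there is $\theta_\star\in\Theta_{k^\star}$ with $\|\theta_\star\|_\infty\le4\rho H$ such that, for every held sign vector, every initial state and $1\le t\le\bar t$,*
$$|\bar c_t-\theta_\star^\top\phi_t|\le4\rho H\varepsilon\,\bar c_t+2H\omega(t)c_0+4\rho\sum_{s=0}^{t-1}d_s .\tag{4.2}$$

*Proof.* See Appendix B.1. ∎

The theorem attributes the observed mass to the inputs whose sign is wrong. Its approximation error is a small multiple of $\bar c_t$ itself, so it stays accurate however irregularly the trajectory grows.

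**Remark 2.** Windows of this shape appear in the Poisson moment functional method of system identification [15]. Fixed filters that remove the hidden dimension from a prediction problem appear in spectral filtering [16].

### 4.2 The dual controller

The controller runs in *phases*. Let $M$ be the reading $c$ at the start of a phase. If $M=0$, the phase is one step with any setting. Otherwise, initialize a table of pairs $(\varphi_i,\beta_i)=(\varepsilon e_i,0)$, $1\le i\le D$, and repeat the following steps.

1. **Select.** Choose $k\in\{\pm1\}^m$ and $\theta\in\Theta_k$ to minimize
$$z(\theta)=\sum_{i=1}^D|\beta_i-\theta^\top\varphi_i| .$$
2. **Run an episode.** Reset the local time to $0$. Hold $k$ until the first $t\ge1$ at which
$$\text{(a) }c_t\le c_0/2,\qquad\text{(b) }\bar c_t\ge2^Lc_0,\qquad\text{or}\qquad\text{(c) }t=\bar t .$$
The episode is a *success* if (a) holds and a *failure* otherwise.
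3. **Update.** After a failure, expand $\varphi=\phi_t/\bar c_t$ as $\sum_i\alpha_i\varphi_i$. If $\|\alpha\|_\infty\ge2$, replace a pair with largest $|\alpha_i|$ by $(\varphi,1)$.
4. **Restart.** End the phase if the current reading is at most $M/2$, or if the phase has had $N$ failures.

Step 3 is well defined: $\bar c_t>0$ after a failure by (A.2), and the $\varphi_i$ remain a basis.

**Theorem 3.** *This deterministic controller satisfies (3.1) on $\mathcal M(m,H,\rho)$ with*
$$\gamma=2500\,\rho\,\bar t\,N\,(1+\lambda)^{9L(2N+1)} .$$

*Proof.* See Appendix B.2. ∎

Unless the disturbance is large, every episode either halves the measured mass or doubles the determinant of the table. Rule (b) interrupts an unstable experiment once it has become informative. The function $z$ takes the place of the infinite family of model histories in [13]. Apart from $M$ and counters, only the table and the current episode are stored.

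**Remark 3.** Step 3 is the barycentric spanner exchange of Awerbuch and Kleinberg [17]. Using a candidate until data contradict it is the principle of unfalsified control [18], and counting contradictions by a volume argument is familiar from reinforcement learning [19]. Restarts charged to the disturbance are also used in [8].

### 4.3 Linear programming for routing networks

Step 1 amounts to $2^m$ linear programs. For an important subclass, this search can be avoided at the price of a larger gain. Call a plant a *routing network* if
$$A_k=A_\circ+\sum_{j=1}^m\Big(\frac{1+k_j}2b_j^++\frac{1-k_j}2b_j^-\Big)e_j^\top E,$$
where $A_\circ\ge0$, $b_j^\pm\ge0$, $\|b_j^\pm\|\le1$ and $\mathbf 1^\top A_\circ+\mathbf 1^\top E\le\mathbf 1^\top$. Thus input $j$ divides the mass flow $(Ex)_j$ between two routes, and $\rho=1$. The rows of $E$ need not be normalized here.

**Theorem 4.** *Suppose the measurements are exact. There is a deterministic controller, depending only on $m$ and $H$, with gain $O(m^3H^8\log^9(2mH))$ on every routing network that satisfies Assumption 2. At each step, the number and dimensions of its linear programs, and the number of its other arithmetic operations, are polynomial in $m$ and $H$.*

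*Proof.* See Appendix B.3. ∎

The construction adapts the explore-or-exploit alternative of Kearns and Singh [20].

## 5 Fundamental limitations

**Theorem 5.** *Suppose a possibly randomized controller satisfies (3.1) on $\mathcal M(m,H,\rho)$ with exact measurements. Statements (i) and (ii) hold even if it knows $n$ and $E$ and measures the full state.*

*(i) If $r=\lceil\log_2(m+1)\rceil$ and $H>2r$, then $\gamma\ge(m+1)(H-2r)$.*

*(ii) If $q$ is an integer with $1\le q\le m$ and $H\ge8q^2$, then*
$$\gamma\ge\frac H2\Big((1-2^{-q})\sqrt{1+\lambda/8}\Big)^{\lfloor m/q\rfloor}.$$

*(iii) If the settings depend only on time, on the readings $c_t$ and on internal randomness, and $H>m$, then $\gamma\ge2^m(H-m)$.*

*Proof.* See Appendix B.4. ∎

By (i) and (ii), neither randomization nor full state measurement changes the law in Theorem 1. Part (iii) applies already for $\rho=1$. It covers the zero input and all periodic schedules, which were optimal in Example 1. The networks in the proof are fluid versions of the tree and combination-lock examples of reinforcement learning [21, 22].

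## 6 Conclusion and future work

Over the class $\mathcal M(m,H,\rho)$, the worst-case price of learning is governed, up to logarithms, by the number of inputs and by $\lambda=(\rho-1)H$. Hidden states add nothing to the bound, and $m+1$ noisy measurements suffice. Three questions remain open.

1. Which of the logarithmic factors in Theorem 1 are necessary?
2. Can the gain of Theorem 3 be attained in polynomial time?
3. What is the best gain when $H$ and $\rho$ are not given?

## Appendix A. Auxiliary lemmata

Throughout, $\zeta=e^{1/(2H)}$.

**Lemma 1.** *Under Assumption 2,*
$$\sum_{s\ge1}\zeta^s\mathbf 1^\top F^{s-1}\le2H\mathbf 1^\top.\tag{A.1}$$
*Moreover, $0\le\omega\le1/H$, $\ \omega(\bar t)\le\varepsilon/H$, $\ \sum_{\tau=1}^{\bar t}\omega(\tau)\ge1/2$, and*
$$\omega(\tau-s)=\omega(\tau)\zeta^s(1-s/\tau)^L\qquad(0\le s\le\tau,\ \tau\ge1).$$

*Proof.* Let $p^\top=\sum_{t\ge0}\mathbf 1^\top F^t\le H\mathbf 1^\top$. Since $\zeta-1\le\zeta/(2H)$,
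$$p^\top(I-\zeta F)=\zeta\mathbf 1^\top-(\zeta-1)p^\top\ge\tfrac\zeta2\mathbf 1^\top .$$
Multiplying by $(\zeta F)^s\ge0$ and summing over $s\ge0$ gives (A.1).

The first two window bounds follow from $ve^{1-v}\le1$ and $3e^{-2}<1/2$. The third follows from $\omega(\tau)\ge1/(eH)$ on $2LH\le\tau\le2LH+2H$. The identity holds because $\omega(\tau)$ is proportional to $\tau^L\zeta^{-\tau}$. ∎

**Lemma 2.** *A basis of $\mathbb R^J$ starts as $\eta e_1,\dots,\eta e_J$. Each exchange replaces some $\varphi_i$ by a vector $\sum_j\alpha_j\varphi_j$ with $|\alpha_i|\ge2$. If all vectors involved have norm at most $R$, there are at most $J\log_2(R/\eta)$ exchanges.*

*Proof.* The absolute determinant starts at $\eta^J$ and is multiplied by $|\alpha_i|$ at each exchange. By Hadamard's inequality it never exceeds $R^J$. ∎

For a phase or an episode, its *disturbance sum* is the sum of $d_t$ over its time interval, including both endpoints.

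**Lemma 3.** *If a phase with initial reading $M>0$ has $N$ failures, its disturbance sum satisfies $W\ge M/(200\rho)$.*

*Proof.* Every episode of the phase starts with $c_0>M/2$. At a failure,
$$\bar c_t\ge c_0/4\ge M/8,\qquad2H\omega(t)c_0\le8\varepsilon\bar c_t .\tag{A.2}$$
Under rule (b), this follows from $\omega\le1/H$. Under rule (c), all readings exceed $c_0/2$, and it follows from the bounds on $\sum\omega$ and $\omega(\bar t)$.

Suppose $W<M/(200\rho)$. Dividing (4.2) by $\bar c_t$ shows that each failure produces a vector $\varphi$ with
$$|1-\theta_\star^\top\varphi|\le12\rho H\varepsilon+\frac{32\rho}M\sum_{s=0}^{t-1}d_s .$$
The initial table entries have residuals at most $4\rho H\varepsilon$. At any failure, the new vector and the stored non-initial vectors come from different episodes, so their sums involve disjoint times. By (4.1),
$$z(\theta_\star)+|1-\theta_\star^\top\varphi|\le12\rho H(D+1)\varepsilon+\frac{32\rho W}M\le\frac15,$$
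where $z$ refers to the table before the update.

Let $(k,\theta)$ be the pair selected for this episode. Then $\theta^\top\varphi=0$, and $z(\theta)\le z(\theta_\star)$ because $(k^\star,\theta_\star)$ was a candidate. Hence
$$\frac45\le(\theta_\star-\theta)^\top\varphi=\sum_i\alpha_i(\theta_\star-\theta)^\top\varphi_i\le\|\alpha\|_\infty\big(z(\theta_\star)+z(\theta)\big)\le\frac25\|\alpha\|_\infty .$$
So every failure causes an exchange.

Since $\|y_s\|\le m(c_s+d_s)$ and the $\psi_{i,l}$ sum to one, $\|\varphi\|\le m(1+8W/M)\le2m$. Lemma 2 allows at most $D\log_2(2m/\varepsilon)<2LD=N$ exchanges, a contradiction. ∎

**Lemma 4.** *Let $\Gamma=(1+\lambda)^{9L}$. At every time of an episode with disturbance sum $W'$, including its endpoint,*
$$\max\{\|x_t\|,c_t\}\le\Gamma(c_0+W').$$

*Proof.* For $0\le s\le t$, Assumption 1 gives
$$\max\{\|x_t\|,c_t\}\le\rho^{t-s}(c_s+W').\tag{A.3}$$
If $\lambda\le1$, take $s=0$. Since $\ln(1+\lambda)\ge\lambda\ln2$, we have $\rho^{\bar t}\le e^{6L\lambda}\le\Gamma$.

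If $\lambda>1$, put $\tau=\lceil2LH/\lambda\rceil\le2LH$. Then
$$\omega(\tau)\ge\lambda^{-L}/H,\qquad\rho^{\tau+1}\le\rho^2e^{2L}.$$
For $t\le\tau$, take $s=0$ in (A.3). For $t>\tau$, take $s=t-1-\tau$. The episode did not stop at $t-1$, so $\omega(\tau)c_s\le\bar c_{t-1}<2^Lc_0$. In both cases the factor multiplying $c_0+W'$ is at most
$$H\rho^2(2e^2\lambda)^L\le(4e^2\lambda)^L\le(1+\lambda)^{6L}\le\Gamma .\qquad∎$$

## Appendix B. Proofs of the main results

### B.1 Proof of Theorem 2

First suppose the measurements are exact. Let $b_j$ be column $j$ of $B$. For $x\ge0$,
$$\sum_j\|b_j\|(Ex)_j=\mathbf 1^\top|B|Ex\le\mathbf 1^\top Ax\le\rho\|x\|.\tag{B.1}$$
In particular $\|b_j\|\le\rho$, because row $j$ of $E$ contains a one. Put $g_j(s)=\zeta^s\mathbf 1^\top F^{s-1}b_j$. By (A.1), $\sum_{s\ge1}|g_j(s)|\le2H\|b_j\|$. Define
$$\theta_\star(j,\sigma,i,l)=(\sigma-k_j^\star)\sum_{s=1}^{2^i}g_j(s)(1-s2^{-i})^l .$$
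Then $\theta_\star\in\Theta_{k^\star}$ and $\|\theta_\star\|_\infty\le4\rho H$.

With $v_q=\operatorname{diag}(k-k^\star)y_q$, the state is
$$x_q=F^qx_0+\sum_{s=1}^qF^{s-1}(Bv_{q-s}+w_{q-s}).$$
Insert this into $\bar c_t=\sum_{q<t}\omega(t-q)\mathbf 1^\top x_q$. By Lemma 1, $\omega(t-q)\le\omega(t)\zeta^q$, so the initial state contributes at most $2H\omega(t)\|x_0\|$. By $\omega\le1/H$ and (2.2), the disturbances contribute at most $\sum_{s<t}\|w_s\|$ in absolute value. By the identity in Lemma 1, the inputs contribute exactly
$$\sum_{\tau=1}^t\omega(\tau)\sum_jv_{j,t-\tau}\sum_{s=1}^\tau g_j(s)(1-s/\tau)^L.\tag{B.2}$$

Fix $\tau$, and let $a=2^i$ satisfy $a\le\tau<2a$. For $s\le a$, the binomial theorem gives
$$\Big(1-\frac s\tau\Big)^L=\Big[\Big(1-\frac sa\Big)\frac a\tau+\Big(1-\frac a\tau\Big)\Big]^L=\sum_{l=0}^L\Big(1-\frac sa\Big)^l\psi_{i,l}(\tau).$$
Thus the terms of (B.2) with $s\le a$ sum to $\theta_\star^\top\phi_t$. For $a<s\le\tau$ we have $0\le(1-s/\tau)^L\le\varepsilon$. By (B.1), these remaining terms have total absolute value at most
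$$\varepsilon\sum_{\tau=1}^t\omega(\tau)\sum_j4H\|b_j\|y_{j,t-\tau}\le4\rho H\varepsilon\,\bar c_t .$$
This proves (4.2) for exact measurements.

Measurement errors change $\bar c_t$ by at most $\sum_{s<t}|\nu_s^0|$, and $\theta_\star^\top\phi_t$ by at most $4\rho\sum_{s<t}\|\nu_s\|$. They change the first two terms on the right of (4.2) by at most $3\sum_{s<t}|\nu_s^0|$ in total. The last term of (4.2) covers these changes together with the contribution of $w$. ∎

### B.2 Proof of Theorem 3

By causality we may set $d_t=0$ after time $T$ and bound the infinite sum of masses. Put $\Delta=\sum_td_t$.

Consider a phase with initial reading $M>0$ and disturbance sum $W$. The disturbance sums of its episodes add up to at most $2W$. A success at least halves the reading, and there are at most $N$ failures. By Lemma 4, every reading at an episode boundary is therefore at most
$$R=\Gamma^N(M+2W).$$
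The episodes form at most $N$ runs, each consisting of successes followed by at most one failure. So the phase is finite, and the initial readings of its episodes sum to at most $2NR$. Lemma 4 now gives
$$\sum_{\text{phase}}\|x_t\|\le\bar t\,\Gamma(2NR+2W)\le3\bar tN\Gamma^{N+1}(M+2W),\tag{B.3}$$
where the endpoint is counted in the next phase.

Let $M'$ be the initial reading of the next phase. Either $M'\le M/2$, or Lemma 3 applies and $M'\le R\le202\rho\Gamma^NW$. Hence
$$M'\le M/2+202\rho\Gamma^NW.\tag{B.4}$$
Both (B.3) and (B.4) also hold if $M=0$, since the mass is then at most $W$ and $M'\le\rho W$.

The disturbance sums of all phases add up to at most $2\Delta$, and the first reading is at most $\|x_0\|+\Delta$. Summing (B.4) gives
$$\sum_{\text{phases}}(M+2W)\le814\rho\Gamma^N(\|x_0\|+\Delta).$$
Substitution into (B.3) proves the theorem. ∎

### B.3 Proof of Theorem 4

**A flow model.** Choose an integer $h=O(H\log(2mH))$ such that, with $J=2mh$ and $\eta=1/(204J^2h^4)$, we have $2He^{-h/(2H)}\le\eta/4$. By (A.1), $\|A_\circ^h\|\le\|F^h\|\le\eta/4$.

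Let $f_t\in\mathbb R_+^{2m}$ collect the flows $(1\pm k_{j,t})y_{j,t}/2$, and let $\mathsf B$ have the corresponding columns $b_j^\pm$. Put $\xi_t=(f_{t-1},\dots,f_{t-h})\in\mathbb R^J$ and $P_s=EA_\circ^{s-1}\mathsf B$. Since $\mathbf 1^\top E\le\mathbf 1^\top(I-A_\circ)$, the matrix $P=(P_1,\dots,P_h)$ belongs to the polytope
$$\mathcal P=\Big\{P\ge0:\ \sum_s\mathbf 1^\top P_s\le\mathbf 1^\top\Big\}.$$

Take any $P'\in\mathcal P$ and two solutions of $y_t=P'\xi_t+\delta_t$ with the same settings and the same $\xi_0$. Their differences, marked by tildes, satisfy
$$\|\tilde\xi_t\|\le h\sum_{s<t}\|\tilde\delta_s\|.\tag{B.5}$$
Indeed, the quantity $\mu_t=\sum_{1\le s\le s'\le h}\mathbf 1^\top P'_{s'}|\tilde f_{t-s}|$ obeys $\mu_0=0$ and $\mu_{t+1}\le\mu_t+\|\tilde\delta_t\|$, while $\|\tilde f_t\|=\|\tilde y_t\|\le\mu_t+\|\tilde\delta_t\|$.

**The controller.** Let $M$ be the mass at the start of a phase. If $M=0$, wait one step. Otherwise divide all signals by $M$, apply any setting for $h$ steps, and initialize a table $(\xi^i,y^i)=(\eta e_i,0)$, $1\le i\le J$. Write $|\xi|_\Xi$ for the largest absolute coordinate of $\xi$ in the basis $(\xi^i)$. Let $N'=\lceil J\log_2(2h/\eta)\rceil$ and $Q=22Jh^2$. Run episodes of length $2h$ as follows.

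1. Choose $\hat P\in\mathcal P$ to minimize $\sum_i\|y^i-\hat P\xi^i\|$.
2. A *plan* is a sequence of nonnegative flows with $\hat f^+_t+\hat f^-_t=\hat P\hat\xi_t$ and $\hat\xi_0=\xi_0$. If some plan has $|\hat\xi_t|_\Xi>Q$ for some $t\le2h$, select it. Otherwise select a plan minimizing $\|\hat\xi_{2h}\|$. Apply its settings.
3. While one of the pairs $(\xi_t,y_t)$, $0\le t\le2h$, or $(\eta e_i,0)$ has a first entry with $|\cdot|_\Xi>2$, exchange it into the table at its largest coordinate. Allow at most $N'$ exchanges per phase.

End the phase when an episode ends with normalized mass at most $1/2$, or after $N'+1$ episodes. Plans form a polytope, so an episode needs $O(Jh)$ linear programs of polynomial size.

**Analysis.** Suppose the normalized disturbance sum of the phase is at most $\eta/2$. Then $\|x_t\|\le2$. After the waiting period, $x_t$ differs from $\sum_{s=1}^hA_\circ^{s-1}\mathsf Bf_{t-s}$ by at most $\eta$ in norm. Consequently,
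$$\|y_t-P\xi_t\|\le\eta,\qquad\|x_t\|\le\|\xi_t\|+\eta .$$
The true matrix $P$ has total table residual at most $J\eta$, so
$$\|(\hat P-P)\xi\|\le2J\eta\,|\xi|_\Xi .\tag{B.6}$$
By Lemma 2, the cap never prevents an exchange. Hence $|\xi|_\Xi\le2\|\xi\|/\eta$ at the start of each episode. Unless the phase has already ended with halved mass, some episode has no exchange.

In that episode $|\xi_t|_\Xi\le2$ throughout, so the plant follows the $\hat P$-recursion with errors at most $5J\eta$. By (B.5),
$$\|\xi_t-\hat\xi_t\|\le10Jh^2\eta,\qquad|\hat\xi_t|_\Xi\le2+20Jh^2\le Q .$$
It follows that no plan exceeded $Q$, and the selected plan minimized $\|\hat\xi_{2h}\|$.

By (B.6), the plan with constant setting $k^\star$ follows the $P$-recursion with errors at most $2JQ\eta$. Compare it with the undisturbed continuation of the true plant under $k^\star$. That continuation has errors at most $\eta$ and a final regressor of norm at most $h\eta$. Applying (B.5) once more, the actual final state satisfies
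$$\|x_{2h}\|\le\eta+10Jh^2\eta+h\eta+2h^2(2JQ+1)\eta\le102J^2h^4\eta=\tfrac12 .$$

In the original units, every phase therefore has $M'\le M/2$ or $W>\eta M/2$. Since always $M'\le M+W$, we obtain $M'\le M/2+(1+2/\eta)W$. The sum of masses in the phase is at most $(2N'+3)h(M+W)$. Summing over phases as in B.2 gives gain $O(N'h/\eta)=O(m^3H^8\log^9(2mH))$. ∎

### B.4 Proof of Theorem 5

We describe plants as networks. An ordinary node sends its content along a nonnegative column of $A$. A *switch* has two outlet vectors $a^\pm\ge0$. Its column of $A$ is $(a^++a^-)/2$, its column of $B$ is $(a^+-a^-)/2$, and its row of $E$ selects its own content. It therefore sends the fractions $(1\pm k_j)/2$ through its two outlets. Then $A\ge|B|E$, and Assumption 1 holds if all ordinary columns and outlet vectors have norm at most $\rho$.

*Proof of (i).* Let $h=H-2r$. At each step, a reservoir releases the fraction $1/h$ of its content into a binary tree of $m$ switches and depth at most $r$. The tree has $m+1$ free outlets. In plant $o$, outlet $o$ discards its flow and the other outlets return theirs to the reservoir. Directing the switches toward $o$ gives gain at most $r+h+r=H$.

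Start with unit mass in the reservoir, and let the disturbance return all discarded mass to it. The law of the trajectory is then the same in all $m+1$ plants, and $\|x_t\|=1$. The total flow through the free outlets up to time $T$ is at most $(T+1)/h$. For some $o$, (3.1) therefore gives
$$T+1\le\gamma\Big(1+\frac{T+1}{h(m+1)}\Big).$$
Let $T\to\infty$.

*Proof of (ii).* Put $G=\sqrt{1+\min\{\lambda,H\}/8}$ and $h=\lfloor H/(4G)\rfloor$. Since $G\le\sqrt H/2$, we have $h\ge q$ and $h\ge H/(8G)$. Also,
$$\rho^h\ge1+\frac\lambda{8G}\ge G,\qquad\rho G\ge\sqrt{1+\lambda/8}.$$
The first chain uses $G(G-1)\le\lambda/8$. The second inequality is immediate if $\lambda\le H$, and otherwise follows from $\rho^2(1+H/8)\ge1+\lambda/8$.

Connect $S=\lfloor m/q\rfloor$ stages in series. A stage begins with a line of $h$ nodes, each multiplying its content by $G^{1/h}\le\rho$. The line feeds $q$ switches in series, each with a good and a bad outlet.

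- The good outlet of switch $i$ leads to switch $i+1$, or discards the flow if $i=q$.
- The bad outlet multiplies the flow by $\rho$ and leads to the next stage through $q-i$ ordinary nodes of unit gain.

All mass reaching the next stage thus arrives at the same time. The last stage feeds a reservoir that discards the fraction $2/H$ per step. Unused inputs are isolated switches with zero outlet vectors.

Under the good settings, the sum of masses generated by a unit mass is at most $(h+q)G\le H/2$ from a line node or a switch. It is $H/2$ from the reservoir, and at most $q+H/2\le H$ from any other node. So Assumption 2 holds.

Choose the signs of the good outlets independently and uniformly. Start with unit mass at the first node and apply no disturbance. Each switch can be occupied at only one time, and the states up to that time do not depend on its sign. The conditional expected fraction through its good outlet is therefore $1/2$. Each stage multiplies the expected mass by $\rho G(1-2^{-q})$. The final reservoir alone then contributes an expected sum of masses
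$$\frac H2\big(\rho G(1-2^{-q})\big)^S .$$
Some choice of signs attains at least this average.

*Proof of (iii).* Let $h=H-m$. A reservoir releases the fraction $1/h$ per step into $m$ switches in series. Each good outlet leads to the next switch, the last good outlet discards, and each bad outlet returns to the reservoir. The good settings give gain $h+m=H$.

Start with unit mass in the reservoir and let the disturbance return all discarded mass. Then $c_t=1$ for all $t$, so the settings are independent of the signs $\sigma_j$ of the good outlets. The disturbance vanishes for $t<m$, and afterwards
$$\|w_t\|\le\frac1h\prod_{j=1}^m\frac{1+\sigma_jk_{j,t-m+j}}2 .$$
For uniform signs, the right side has mean $2^{-m}/h$. The conclusion follows as in (i). ∎

### B.5 Proof of Theorem 1

We have $L=O(\log(2mH\rho))$, $N=O(mL^3)$ and $\rho\le1+\lambda$. Theorem 3 therefore gives the upper bound.

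For the lower bound, put $Y=(1+\lambda)^{m/(64r^2)}$. Theorem 5(i) gives $\gamma_\star\ge\frac34(m+1)H$, which suffices if $Y\le2$. Next apply Theorem 5(ii) with $q=r$, using
$$(1-2^{-r})^m\ge e^{-1},\qquad1+\lambda/8\ge(1+\lambda)^{1/8},\qquad\lfloor m/r\rfloor\ge m/(2r).$$
This gives $\gamma_\star\ge HY^{2r}/6$. If $Y>2$, then $Y^{2r}\ge2^rY\ge(m+1)Y$, which completes the proof. ∎

## References

[1] A. A. Feldbaum. Dual control theory I. *Avtomatika i Telemekhanika*, 21(9), 1960.

[2] G. Didinsky and T. Başar. Minimax adaptive control of uncertain plants. *IEEE Conference on Decision and Control*, 1994.

[3] A. Rantzer. Minimax adaptive control for a finite set of linear systems. *Learning for Dynamics and Control*, 2021.

[4] O. Kjellqvist and A. Rantzer. Output feedback minimax adaptive control. arXiv:2409.04115, 2024.

[5] A. Rantzer. Minimax optimal dual control: The single input case. arXiv:2604.18550, 2026.

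[6] D. Ho. Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.

[7] X. Chen and E. Hazan. Black-box control for linear dynamical systems. *Conference on Learning Theory*, 2021.

[8] X. Chen, U. Ghai, E. Hazan and A. Megretski. Robust online control with model misspecification. arXiv:2107.07732, 2021.

[9] Y. Li, J. A. Preiss, N. Li, Y. Lin, A. Wierman and J. Shamma. Online switching control with stability and regret guarantees. arXiv:2301.08445, 2023.

[10] A. Rantzer. Explicit solution to Bellman equation for positive systems with linear cost. *IEEE Conference on Decision and Control*, 2022.

[11] F. Bencherki and A. Rantzer. Adaptive control of positive systems with application to learning SSP. *Learning for Dynamics and Control*, 2025.

[12] F. Bencherki and A. Rantzer. Minimax adaptive control for finite sets of positive linear systems. arXiv:2607.26816, 2026.

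[13] F. Bencherki, T. J. Meijer and A. Rantzer. Minimax optimal dual control of positive systems: An exact solution for scalar input-sign uncertainty. arXiv preprint, August 2026.

[14] P. P. Khargonekar, K. Poolla and A. Tannenbaum. Robust control of linear time-invariant plants using periodic compensation. *IEEE Transactions on Automatic Control*, 30(11), 1985.

[15] D. C. Saha and G. P. Rao. *Identification of Continuous Dynamical Systems: The Poisson Moment Functional (PMF) Approach*. Springer, 1983.

[16] E. Hazan, K. Singh and C. Zhang. Learning linear dynamical systems via spectral filtering. *Advances in Neural Information Processing Systems*, 2017.

[17] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 2008.

[18] M. G. Safonov and T.-C. Tsao. The unfalsified control concept and learning. *IEEE Transactions on Automatic Control*, 42(6), 1997.

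[19] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *International Conference on Machine Learning*, 2017.

[20] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

[21] T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11, 2010.

[22] S. Koenig and R. G. Simmons. Complexity analysis of real-time reinforcement learning. *AAAI Conference on Artificial Intelligence*, 1993.
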